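\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof of Barba's bound over the roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalized Barba bound of Nuñez Ponasso for matrices over the $\ell$-th roots of unity, including the characterization of equality. The proof subtracts a scalar matrix from the Gram matrix and integrates one elementary inequality between the eigenvalues. It needs no induction, no earlier determinantal inequality and no constrained optimization. As an application, we determine without a computer the maximal determinants of orders $5$, $8$ and $11$ over the third roots.
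\end{abstract}

\section{Introduction}

The search for $\pm1$ matrices of largest determinant, known in statistics as $D$-optimal designs, is surveyed in \cite{Survey}. Its starting point is the following inequality.

\begin{theorem}[Hadamard \cite{Hadamard}]\label{thm-Hadamard}
A complex $n\times n$ matrix $M$ with entries of modulus at most $1$ has $|\det M|\leq n^{n/2}$, with equality exactly when $MM^*=nI_n$.
\end{theorem}

We write $I_n$ and $J_n$ for the identity and all-ones matrices, $\mu_\ell$ for the group of $\ell$-th roots of unity, and $\omega=e^{2\pi i/3}$. Let $\gamma_\ell(n)$ be the largest value of $|\det M|$ among $n\times n$ matrices over $\mu_\ell$, and let
\begin{equation}
\sigma_\ell(n)=\min\{|z_1+\dots+z_n|: z_1,\dots,z_n\in\mu_\ell\}.
\end{equation}
When $\sigma=\sigma_\ell(n)$ is positive, no two rows can be orthogonal, and Hadamard's bound can be improved to
\begin{equation}\label{eq-Intro}
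\gamma_\ell(n)^2\leq (n+(n-1)\sigma)(n-\sigma)^{n-1}.
\end{equation}
This is due to Barba \cite{Barba} for $\ell=2$ and to Cohn \cite{Cohn-Complex} for $\ell=4$. For arbitrary $\ell$, together with a description of the extremal matrices, it is the \emph{generalized Barba bound} of Nuñez Ponasso \cite[Theorem 4]{NP}, which first appeared in \cite{NP-Thesis}. Our aim is to give a simpler proof of this theorem.

\begin{itemize}
\item[\textendash] Section \ref{sec-General} reviews the earlier proofs and gives the new one, which consists of Proposition \ref{prop-Main} and its specialization, Theorem \ref{thm-Main}. The only tools are the spectral theorem and the integral of $1/(1+tx)$.
\item[\textendash] Section \ref{sec-Small} is an application, and is not needed for the main theorem. The values $\gamma_3(n)$ for $n<14$ were found in \cite{NP}, with a computer search at $n=5,8,11$. The Ehlich-type bound of Munemasa and Nuñez Ponasso \cite{MNP} now accounts for $n=5$ and $n=11$, but is not sharp at $n=8$. We treat all three orders by hand.
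\end{itemize}

\section{The general upper bound}\label{sec-General}

We know of two earlier routes to Inequality \eqref{eq-Intro}. The first is that of Ehlich \cite{Ehlich} and Wojtas \cite{Wojtas}, followed in \cite{Survey,NP}. It is an induction on the order. The determinant is split into two terms, the second term is treated according to its sign, and a separate lemma bounds it by means of Sylvester's criterion and Hadamard's inequality for positive-definite matrices. The case of equality is then traced back through these steps.

The second route maximizes the product of the eigenvalues of the Gram matrix subject to their sum and their sum of squares. This idea goes back at least to Cohn \cite{Cohn-II}; see also \cite{GJSW}. The work then lies in the extremal problem. Rodin \cite{Rodin} solves it by finding and comparing all critical points, while Gao, Kirillova and Tong \cite{GKT} appeal to the theory of variance majorization \cite{NW}. The shortest version we know is by Dong, Ó Catháin and Wang \cite[Lemma 3.1]{DOW}. They take a maximizer, show by Lagrange multipliers that it has at most two distinct coordinates, fix the multiplicities by a second-order condition, and differentiate the resulting bound. They do not discuss equality.

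We use the same two moments as the second route, but we have no extremal problem to solve.

\subsection{A proof of the generalized Barba bound}

The observation behind the proof is that a matrix with diagonal entries $b>0$, and with all entries of modulus at least $b$, has Frobenius norm at least as large as its trace.

\begin{proposition}\label{prop-Main}
Let $0<b<m$. Let $G=(g_{ij})$ be a Hermitian positive-definite matrix of order $n$ with $g_{ii}=m$ for all $i$, and $|g_{ij}|\geq b$ for all $i\neq j$. Then
\begin{equation}\label{eq-Bound}
\det G\leq (m+(n-1)b)(m-b)^{n-1}.
\end{equation}
Equality holds if and only if $G=(m-b)I_n+b\,uu^*$ for a vector $u$ with entries of modulus $1$.
\end{proposition}

\begin{proof}
Write $G=(m-b)(I_n+X)$, and let $x_1,\dots,x_n>-1$ be the eigenvalues of $X$. Put $s=\sum_i x_i$ and $r=(\sum_i x_i^2)^{1/2}$. The matrix $(m-b)X$ is $G$ with its diagonal entries replaced by $b$, so
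\begin{equation}\label{eq-Moments}
r=\Big(\sum_{i,j}|X_{ij}|^2\Big)^{1/2}\geq\frac{nb}{m-b}=\tr X=s>0.
\end{equation}
In this notation \eqref{eq-Bound} reads $\det(I_n+X)\leq 1+s$. Since $-1<x_i\leq r$ and $r\geq s>0$, for $0\leq t\leq 1$ we have
\begin{equation}\label{eq-Key}
\sum_{i=1}^n\frac{tx_i^2}{1+tx_i}\ \geq\ \frac{tr^2}{1+tr}\ \geq\ \frac{ts^2}{1+ts}.
\end{equation}
Now $\int_0^1\frac{tx^2}{1+tx}\,dt=x-\log(1+x)$ for $x>-1$, so integrating \eqref{eq-Key} gives
\begin{equation}
s-\log\det(I_n+X)\geq s-\log(1+s),
\end{equation}
which is the bound.

If equality holds, then by continuity the first inequality in \eqref{eq-Key} is an equality at $t=1$, so each $x_i$ is $0$ or $r$. As $\sum_i x_i^2=r^2$, exactly one of them is $r$. Hence $(m-b)X=b\,uu^*$ for some vector $u$, and the diagonal shows that $|u_i|=1$. Conversely, such an $X$ has eigenvalues $s,0,\dots,0$, so $\det(I_n+X)=1+s$.
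\end{proof}

\begin{theorem}[Generalized Barba bound; Theorem 4 of \cite{NP}]\label{thm-Main}
Assume that $\sigma=\sigma_\ell(n)>0$. Every $n\times n$ matrix $M$ over $\mu_\ell$ satisfies
\begin{equation}
|\det M|\leq\sqrt{n+(n-1)\sigma}\,(n-\sigma)^{(n-1)/2}.
\end{equation}
Equality holds if and only if, for some diagonal matrix $\Delta$ with diagonal entries of modulus $1$, the matrix $B=\Delta^*M$ has $BB^*=(n-\sigma)I_n+\sigma J_n$.
\end{theorem}

\begin{proof}
If $n=1$ or $\ell=1$, then $\sigma=n$ and $MM^*=nJ_n$, and the statement is trivial (with $0^0=1$). Otherwise $\sigma<n$, so a singular $M$ satisfies the strict inequality and admits no such $\Delta$. For nonsingular $M$, each entry of $G=MM^*$ is a sum of $n$ elements of $\mu_\ell$. Use Proposition \ref{prop-Main} with $m=n$ and $b=\sigma$, and take $\Delta=\diag(u_1,\dots,u_n)$.
\end{proof}

\begin{remark}
The integral of the first inequality in \eqref{eq-Key} is
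\[
\log\det(I_n+X)\leq\tr X-r+\log(1+r).
\]
This estimate is standard in convex optimization, where it follows from the self-concordance of $-\log\det$; see \cite[Theorem 4.1.7]{Nesterov}. Related two-moment estimates appear in \cite{BG}. Our contribution is to apply it at $(m-b)I_n$. At the more obvious centre $mI_n$ the perturbation has trace zero, and the estimate is strict. At $(m-b)I_n$ the extremal perturbations are positive of rank one, which is precisely where the estimate is exact.
\end{remark}

\begin{remark}
The off-diagonal entries enter only through \eqref{eq-Moments}. So Proposition \ref{prop-Main}, with its equality case, holds as soon as the \emph{mean} of the $|g_{ij}|^2$, $i\neq j$, is at least $b^2$. This recovers the upper bound of \cite[Corollary 1.2]{GKT} and that of \cite[Lemma 3.1]{DOW}.
\end{remark}

\subsection{The case of the third roots}

Over $\mu_3$ the equality condition can be made more precise. We use the balancing of rows introduced in \cite{NP}, with the congruence argument of \cite[Lemma 3.3]{DOW}.

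\begin{lemma}[cf.\ \cite{NP}]\label{lemma-Balanced}
Let $M$ be an $n\times n$ matrix over $\mu_3$, where $3\nmid n$. After multiplying the rows of $M$ by suitable elements of $\mu_3$, all entries of $MM^*$ lie in $n+3\Z[\omega]$.
\end{lemma}

\begin{proof}
As $3\nmid n$, each row can be scaled so that the product of its entries is $1$. An entry of $MM^*$ is then $\sum_{j=1}^n\omega^{e_j}$ with $3\mid\sum_j e_j$. Since $(\omega-1)^2=-3\omega$, we have $\omega^e\equiv1+e(\omega-1)$ modulo $3\Z[\omega]$. Summing over $j$ gives the claim.
\end{proof}

A non-real $z\in n+3\Z[\omega]$ has $|\operatorname{Im}z|^2\geq27/4$, so the integer $|z|^2$ is at least $7$.

\begin{corollary}[Corollary 1 of \cite{NP}]\label{cor-Third}
Let $n>2$ and $3\nmid n$. Every $n\times n$ matrix $M$ over $\mu_3$ has $|\det M|^2\leq(2n-1)(n-1)^{n-1}$. Equality holds if and only if the rows can be scaled by elements of $\mu_3$ so that $MM^*=(n-1)I_n+J_n$, and it forces $n\equiv1\pmod3$.
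\end{corollary}

\begin{proof}
We may assume that $M$ is nonsingular and scaled as in Lemma \ref{lemma-Balanced}. Then Proposition \ref{prop-Main} applies to $G=MM^*$ with $b=1$. In the case of equality, $g_{ij}=u_i\overline{u_j}$ has modulus $1$ for $i\neq j$, so it equals the sign $\varepsilon=\pm1$ with $\varepsilon\equiv n\pmod3$. Finally $\varepsilon^3=g_{12}g_{23}g_{31}=1$. The converse is clear.
\end{proof}

\section{Small orders over the third roots}\label{sec-Small}

At every order $n<14$ other than $5$, $8$ and $11$, some matrix over $\mu_3$ attains the bound of Theorem \ref{thm-Hadamard} or of Theorem \ref{thm-Main}; see \cite[Section 4]{NP}. From now on let $n\in\{5,8,11\}$, put $k=n-2=3h$, and set
\begin{equation}
d_5=1701,\qquad d_8=2^{12}\cdot3^7=8957952,\qquad d_{11}=3^{19}\cdot133=154580775111.
\end{equation}
We show that $\gamma_3(n)^2=d_n$.

Let $\mathcal G$ be the finite set of Hermitian positive-definite matrices of order $n$ with diagonal entries $n$ and all entries in $2+3\Z[\omega]$. By Lemma \ref{lemma-Balanced}, $\gamma_3(n)^2$ is the determinant of a member of $\mathcal G$. Every $z\in2+3\Z[\omega]$ other than $-1$ and $2$ has $|z|^2\geq7$.

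\subsection{Reduction to block matrices}

Following Ehlich \cite{Ehlich-3}, a \emph{block matrix} is one which, up to a simultaneous permutation of rows and columns, has the form
\begin{equation}
C[a_1,\dots,a_p]=\bigoplus_{i=1}^p(kI_{a_i}+3J_{a_i})-J_N,\qquad N=a_1+\dots+a_p.
\end{equation}
The formula for a rank-one perturbation gives $\det C[a_1,\dots,a_p]=k^NF(a_1,\dots,a_p)$, where
\begin{equation}\label{eq-F}
F(a_1,\dots,a_p)=\Big(1-\frac13\sum_{i=1}^p\frac{a_i}{h+a_i}\Big)\prod_{i=1}^p\Big(1+\frac{a_i}{h}\Big).
\end{equation}
For three parts, of which some may be zero, this expands to
\begin{equation}\label{eq-F3}
F(a_1,a_2,a_3)=1+\frac{2N}{3h}+\frac{a_1a_2+a_1a_3+a_2a_3}{3h^2}.
\end{equation}

The next lemma uses Ehlich's device of duplicating a row, which was adapted to $\mu_3$ in \cite{MNP}. Those papers apply it to matrices of maximal determinant. For $n=8$ we also need it below the maximum, and Proposition \ref{prop-Main} makes this possible.

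\begin{lemma}\label{lemma-Duplicate}
Suppose that $G\in\mathcal G$ is not a block matrix and that $\det G>d_n$. Then one row of $G$ and the corresponding column can be changed to give $G'\in\mathcal G$ with $\det G'>\det G$.
\end{lemma}

\begin{proof}
Call two indices \emph{twins} if the corresponding columns of $G-kI_n$ are equal. This is an equivalence relation, and distinct twins $i,j$ have $g_{ij}=2$. As $G$ is not a block matrix, some two indices which are not twins have $|g_{ij}|\geq2$. Place them last, and write
\begin{equation}
G=\begin{bmatrix}A&u&v\\u^*&n&g\\v^*&\overline g&n\end{bmatrix},\qquad
H=\begin{bmatrix}A&u&v\\u^*&2&g\\v^*&\overline g&2\end{bmatrix}.
\end{equation}
Let $S$ be the Schur complement of $A$ in $H$. We order the last two indices so that the diagonal entries $\alpha,\beta$ of $S$ satisfy $\alpha\geq\beta$. Then $kI_2+S$ is positive-definite, and $\det G=\det A\cdot\det(kI_2+S)$.

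By Proposition \ref{prop-Main}, $k^2\det A\leq k^2(2n-3)(n-1)^{n-3}$. For $n=5,8,11$ the right side is $1008$, $7865676$ and $1539\cdot10^8$, which in each case is less than $d_n$. Hence $k^2<\det(kI_2+S)\leq(k+\alpha)^2$, and so $\alpha>0$.

Form $G'$ by replacing $v$ with $u$ and $g$ with $2$. This replaces $S$ with $\alpha J_2$, so $G'\in\mathcal G$ and
\begin{equation}
\det G'-\det G=\det A\cdot\big(k(\alpha-\beta)-\det S\big).
\end{equation}
Suppose that this is not positive. Then $\det S\geq0$, so $S$, and hence $H$, is positive-semidefinite. This forces $|g|\leq2$, so $g=2$. The vector $w=e_{n-1}-e_n$ now has $w^*Hw=0$, whence $Hw=0$ and $u=v$. Thus the last two indices are twins, a contradiction.
\end{proof}

\begin{lemma}\label{lemma-Partitions}
If a block matrix of order $n$ has determinant greater than $d_n$, then $n=8$ and its block sizes are $3,3,2$.
\end{lemma}

\begin{proof}
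Call a partition of $n$ \emph{large} if its value of $F$ exceeds $d_n/k^n$, which is $7$, $16/3$, $133/27$ for $n=5,8,11$. By \eqref{eq-F3}, a partition with at most three parts is large exactly when $a_1a_2+a_1a_3+a_2a_3$ exceeds $8$, $20$, $40$ respectively. This integer is at most $n^2/3$, and the only possibility is $(3,3,2)$.

Now let $a_1\geq\dots\geq a_p$ be a large partition with $p\geq4$. By \eqref{eq-F}, merging its last two parts increases $F$ by
\begin{equation}
(W-1)\,\frac{a_{p-1}a_p}{3h^2}\prod_{i\leq p-2}\Big(1+\frac{a_i}{h}\Big),\qquad\text{where } W=\sum_{i\leq p-2}\frac{a_i}{h+a_i}.
\end{equation}
We claim that $W\geq1$. Each term is at least $1/(h+1)$, which settles $p\geq h+3$. If $(n,p)=(11,5)$, then $a_1\geq3$ and $W\geq\frac12+\frac14+\frac14$. If $p=4$, the claim is equivalent to $a_1a_2\geq h^2$. This fails only for $(8,1,1,1)$, which has $F=1072/243$ and is not large.

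Merging therefore preserves largeness, and we reach a large partition with four parts which merges to $(3,3,2)$. But $F(3,3,1,1)=85/16$ and $F(3,2,2,1)=16/3$, so neither candidate is large.
\end{proof}

\subsection{The maximal determinants}

\begin{theorem}[cf.\ \cite{NP,MNP}]
For $n=5,8,11$ we have $\gamma_3(n)^2=d_n$.
\end{theorem}

\begin{proof}
We first show that every $G\in\mathcal G$ with $\det G>d_n$ is a block matrix. If not, take a counterexample $G$ of largest determinant. The matrix $G'$ of Lemma \ref{lemma-Duplicate} is then a block matrix, so by Lemma \ref{lemma-Partitions} we have $n=8$, and $G'$ has block sizes $3,3,2$. Thus, up to permutation,
\begin{equation}
G=\begin{bmatrix}C&y\\y^*&8\end{bmatrix},\qquad C=C[3,2,2]\ \text{ or }\ C[3,3,1].
\end{equation}
By \eqref{eq-F3}, $\det C\leq6^7\cdot14/3$. Since $\det G=\det C\cdot(8-y^*C^{-1}y)>6^7\cdot32$, we get
\begin{equation}\label{eq-Budget}
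y^*(C+J_7)^{-1}y\leq y^*C^{-1}y<\frac87.
\end{equation}
The left side is a sum over the three blocks. A block of size $a$, on which $y$ restricts to $w$, contributes
\begin{equation}
w^*(6I_a+3J_a)^{-1}w=\frac{2\sum_i|w_i|^2+\sum_{i<j}|w_i-w_j|^2}{6(a+2)}.
\end{equation}
This is least when all $w_i=-1$, with value $a/(3a+6)\geq1/9$. The three minima add up to $8/15$ for $C[3,2,2]$ and to $23/45$ for $C[3,3,1]$.

If $w$ is not constant, then some $|w_i|^2\geq4$, and at least $a-1$ of the differences have modulus at least $3$. The contribution then exceeds its minimum by at least $5/8$ if $a=2$, and by at least $4/5$ if $a=3$. Both $\frac8{15}+\frac58$ and $\frac{23}{45}+\frac45$ exceed $\frac87$, so $y$ is constant on each block. A constant value $2$ adds at least $1/3$ to the minimum, and a constant value outside $\{-1,2\}$ adds at least $2/3$. Since $\frac{23}{45}+\frac23>\frac87$, the vector $y$ equals $2$ on at most one block and $-1$ elsewhere. So $G$ is a block matrix, a contradiction.

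By Lemma \ref{lemma-Partitions}, $\gamma_3(n)^2>d_n$ is now possible only if $n=8$ and
\[
\gamma_3(8)^2=\det C[3,3,2]=2^6\cdot3^7\cdot5\cdot13.
\]
This is not the norm of an element of $\Z[\omega]$, because the prime $5$ is inert. Hence $\gamma_3(n)^2\leq d_n$.

For the reverse inequality we use the matrices found in \cite{NP}. Each word below lists the exponents of $\omega$ along one row.
\begin{center}
\begin{tabular}{r|l}
$n=5$ & \texttt{22101 22011 10221 01221 11112}\\ \hline
$n=8$ & \texttt{20021100 02201100 02020011 20200011}\\
      & \texttt{00112020 00110202 11002002 11000220}\\ \hline
$n=11$& \texttt{01001121111 20001212211 00202211121 00022112112}\\
      & \texttt{11222000211 12110010111 21210200112 21120002121}\\
      & \texttt{11211112020 11121211002 21112111200}
\end{tabular}
\end{center}
Their Gram matrices are $C[2,2,1]$, $C[2,2,2,2]$ and $C[4,4,3]$, which by \eqref{eq-F} have determinants $d_5$, $d_8$ and $d_{11}$.
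\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} Z. Bai and G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. \emph{Ann. Numer. Math.} 4 (1997), 29--38.

\bibitem{Barba} G. Barba. Intorno al teorema di Hadamard sui determinanti a valore massimo. \emph{Giorn. Mat. Battaglini} 71 (1933), 70--86.

\bibitem{Survey} P. Browne, R. Egan, F. Hegarty and P. Ó Catháin. A survey of the Hadamard maximal determinant problem. \emph{Electron. J. Combin.} 28(4) (2021), P4.41.

\bibitem{Cohn-II} J. H. E. Cohn. On determinants with elements $\pm1$, II. \emph{J. London Math. Soc.} 42 (1967), 436--442.

\bibitem{Cohn-Complex} J. H. E. Cohn. Complex $D$-optimal designs. \emph{Discrete Math.} 156 (1996), 237--241.

\bibitem{DOW} D. Dong, P. Ó Catháin and Q. Wang. The maximal determinant of order 15 over the third roots of unity. arXiv:2610.40679 (2026).

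\bibitem{Ehlich} H. Ehlich. Determinantenabschätzungen für binäre Matrizen. \emph{Math. Z.} 83 (1964), 123--132.

\bibitem{Ehlich-3} H. Ehlich. Determinantenabschätzung für binäre Matrizen mit $n\equiv3\bmod4$. \emph{Math. Z.} 84 (1964), 438--447.

\bibitem{GKT} N. Gao, A. Kirillova and Z. Tong. A refined determinantal inequality for correlation matrices. arXiv:1909.05420 (2019).

\bibitem{GJSW} R. Grone, C. R. Johnson, E. Marques de Sá and H. Wolkowicz. Improving Hadamard's inequality. \emph{Linear Multilinear Algebra} 16 (1984), 305--322.

\bibitem{Hadamard} J. Hadamard. Résolution d'une question relative aux déterminants. \emph{Bull. Sci. Math.} 17 (1893), 240--246.

\bibitem{MNP} A. Munemasa and G. Nuñez Ponasso. Determinantal upper bounds for ternary matrices. arXiv:2611.27591 (2026).

\bibitem{Nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

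\bibitem{NW} M. G. Neubauer and W. Watkins. A variance analog of majorization and some associated inequalities. \emph{J. Inequal. Pure Appl. Math.} 7(3) (2006), Article 79.

\bibitem{NP-Thesis} G. Nuñez Ponasso. \emph{Combinatorics of Complex Maximal Determinant Matrices}. PhD thesis, Worcester Polytechnic Institute, 2023. arXiv:2404.09040.

\bibitem{NP} G. Nuñez Ponasso. Maximal determinants of matrices over the roots of unity. arXiv:2503.11114 (2025).

\bibitem{Rodin} B. Rodin. Variance and the inequality of arithmetic and geometric means. arXiv:1409.0162 (2014).

\bibitem{Wojtas} M. Wojtas. On Hadamard's inequality for the determinants of order non-divisible by $4$. \emph{Colloq. Math.} 12 (1964), 73--83.

\end{thebibliography}
\end{document}
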